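# Semi-Linearized Proximal Alternating Minimization with Unbalanced Stepsizes for a Discrete Mumford–Shah Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semi-Linearized Proximal Alternating Minimization (SL-PAM) algorithm of Foare, Pustelnik and Condat estimates an image together with its contours. Its convergence theorem confines both stepsizes between positive constants. In this work, we keep the usual assumptions of bounded iterates, a Kurdyka–Łojasiewicz objective and a descent condition on the linearized step. We prove that the iterates have finite length with no other condition on the stepsizes, provided the objective is continuous on its domain and satisfies uniform quadratic growth and Polyak–Łojasiewicz inequalities in each block. Either block may thus be slowed down or frozen for arbitrarily long periods. The limit is critical if neither stepsize sequence, capped at one, is summable. A block that lacks the two inequalities only needs a stepsize that is bounded and at most a fixed multiple of the other one. Our full statement contains the original theorem. The inequalities hold for the discrete Mumford–Shah model with quadratic coupling, a Gaussian, Poisson or $\ell_1$ data term, any linear degradation, and an $\ell_1$, quadratic-$\ell_1$ or Ambrosio–Tortorelli penalization. Counterexamples show that neither block condition can be dropped, and that quadratic growth cannot be weakened to growth of any order larger than two.

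**Keywords** – Segmentation, restoration, nonconvex optimization, proximal algorithms, stepsizes, Kurdyka–Łojasiewicz property, SL-PAM, Mumford–Shah.

## 1 Introduction

Many imaging tasks amount to recovering an image $u\in\mathbb R^{NM}$, with $N$ pixels and $M$ components, from data $z$ obtained through a linear operator $A$ and corrupted by noise. The Mumford–Shah model [2] treats the contours as a second unknown. On a grid with edge set $\mathbb E$, a typical discrete version (D-MS) is

$$\underset{u,\,e}{\text{minimize}}\ \ \mathcal L(Au,z)+\beta\sum_{i\in\mathbb E}(1-e_i)^2\|(Du)_i\|^2+\lambda\mathcal R(e),\tag{1}$$

where $(Du)_i\in\mathbb R^M$ is the difference across edge $i$, the variable $e_i$ is close to $1$ on contours, and $\mathcal R$ penalizes their length.

Foare, Pustelnik and Condat [1] solve (1) by SL-PAM. It alternates a forward–backward step on $u$, with stepsize $1/c_k$, and a proximal step on $e$, with stepsize $1/d_k$. The scheme is attractive because these stepsizes can be very different: $d_k/c_k=10^{-3}$ in their experiments. Yet their theorem imposes fixed positive lower and upper bounds on both. It does not apply when $d_k\to0$, or when the contours are refreshed more and more rarely.

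The obstacle is the following. The Kurdyka–Łojasiewicz (KL) inequality bounds the whole gradient from below, whereas a step on one block lowers the energy only in proportion to the gradient in that block. A block with a small gradient and a large stepsize may therefore travel at almost no cost in energy.

**Related works.** The KL analysis of alternating schemes is due to Attouch et al. [3] and Bolte et al. [4], with stepsizes between positive constants. This restriction remains in the preconditioned schemes of Deng et al. [5] and in the recent rate analysis of Bento et al. [6]. SL-PAM is applied to the Ambrosio–Tortorelli (AT) penalization [7] in [8].

Three results are closest to ours. Xu and Yin [9] allow exact minimization in strongly convex blocks, which covers $d_k=0$, but their proximal parameters are bounded above. Frankel et al. [10] allow vanishing stepsizes, but the largest proximal parameter of an iteration must be at most a fixed multiple of the smallest one of the next. Chouzenoux et al. [11] allow irregular updates, with bounded metrics and a bounded delay between two updates of a block. In each case, the blocks advance at comparable speeds.

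Finite length without such a balance is known for relaxed projections onto finitely many subspaces of $\mathbb R^n$, by Güntürk and Thao [12]; see [13] for polyhedral cones. These problems are convex. In the nonconvex case, exact block minimization can cycle, as Powell [14] showed with three blocks. We know of no nonconvex finite-length theorem in which the relative speed of the blocks is unrestricted.

**Contributions and outline.** For bounded sequences, our contributions are 1) a convergence theorem that contains the one of [1] and, when both blocks are well-conditioned in the sense of Section 2, keeps only a descent condition on the stepsizes, 2) convergence rates in the latter case, 3) a proof that both blocks of (1) are well-conditioned for the usual convex data terms and penalizations, and 4) counterexamples showing that the hypotheses are sharp. The main new tool is a Lyapunov function involving the smaller of the two block optimality gaps.

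The model is defined in Section 2, and the convergence results are stated in Section 3. Section 4 treats (1) and the counterexamples. The proofs are in the Appendix.

## 2 Generalized Discrete Mumford–Shah model

We work in the general setting of [1].

**Problem 1.** *Let $F=\mathcal L(A\cdot,z)$ and $\mathcal R$ be proper, lower semicontinuous (l.s.c.) and bounded below. Let $H(u,e)=\beta\mathcal S(e,u)$ be $C^1$, with a gradient that is Lipschitz continuous on bounded sets. Let $\lambda>0$. Assuming that it is bounded below, minimize*

$$\Psi(u,e):=F(u)+H(u,e)+\lambda\mathcal R(e).\tag{2}$$

We denote by $\partial$ the limiting subdifferential. It satisfies $\partial\Psi=\partial_u\Psi\times\partial_e\Psi$, with $\partial_u\Psi=\partial F+\nabla_uH$ and $\partial_e\Psi=\lambda\partial\mathcal R+\nabla_eH$.

The function $\Psi$ is a *KL function* if, for each $\bar x\in\operatorname{dom}\partial\Psi$,

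$$\varphi'\big(\Psi(x)-\Psi(\bar x)\big)\operatorname{dist}\big(0,\partial\Psi(x)\big)\ge1\tag{3}$$

for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\eta$. Here $\eta>0$, and $\varphi$ is continuous and concave on $[0,\eta)$, $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$. The *exponent* is $\theta$ if $\varphi(s)=Cs^{1-\theta}$ works. Proper l.s.c. functions definable in an o-minimal structure are KL functions [15]. This includes semi-algebraic functions and their combinations with logarithms.

For $x=(u,e)\in\operatorname{dom}\Psi$, define the two *gaps*

$$\alpha(x)=\big(\Psi(u,e)-\inf\Psi(\cdot,e)\big)^{1/2},\qquad \omega(x)=\big(\Psi(u,e)-\inf\Psi(u,\cdot)\big)^{1/2}.$$

**Definition 1.** *The $u$-block is* well-conditioned *on a set $X\subset\operatorname{dom}\Psi$ if there exists $\mu>0$ such that, for every $x=(u,e)\in X$, the function $\Psi(\cdot,e)$ has a minimizer $\hat u$ with*

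$$\mu\|u-\hat u\|\le\alpha(x),\qquad\text{and}\qquad \mu\,\alpha(x)\le\|g\|\quad\text{for all }g\in\partial_u\Psi(x).\tag{4}$$

*The definition for the $e$-block is symmetric, with $\omega$ and a minimizer $\hat e$.*

These are the classical quadratic growth and Polyak–Łojasiewicz inequalities [16], imposed on one block at a time. Note that:

- $\Psi$ need not be convex, even blockwise, and block minimizers need not be unique;
- if $\Psi(\cdot,e)$ is convex, the first inequality implies the second, since $\alpha^2\le\langle g,u-\hat u\rangle\le\|g\|\alpha/\mu$;
- a uniformly strongly convex block is therefore well-conditioned.

## 3 Algorithms

### 3.1 SL-PAM with bounded stepsizes

**Algorithm 1 (SL-PAM) for solving (2)**

> Set $(u^{[0]},e^{[0]})\in\operatorname{dom}\Psi$. For $k\in\mathbb N$:
>
> - Choose $c_k\in(0,+\infty]$.
> - $u^{[k+1]}\in\operatorname{prox}_{F/c_k}\big(u^{[k]}-\frac1{c_k}\nabla_uH(u^{[k]},e^{[k]})\big)$.
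> - Choose $d_k\in[0,+\infty]$.
> - $e^{[k+1]}\in\operatorname{prox}_{\Psi(u^{[k+1]},\cdot)/d_k}\big(e^{[k]}\big)$.

Here $\operatorname{prox}_f(x)=\operatorname{argmin}_y f(y)+\frac12\|y-x\|^2$. We have added the extreme values to the algorithm of [1]. An infinite parameter leaves its block unchanged. If $d_k=0$, then $e^{[k+1]}$ is a minimizer of $\Psi(u^{[k+1]},\cdot)$ nearest to $e^{[k]}$, which is assumed to exist.

We set $x^{[k]}=(u^{[k]},e^{[k]})$ and $x^{[k+1/2]}=(u^{[k+1]},e^{[k]})$. The result that we improve is the following.

**Proposition 1** ([1, Proposition 2]). *Let $\Psi$ be a KL function, and let $\nabla_uH(\cdot,e^{[k]})$ be $\nu_k$-Lipschitz. Suppose that $c_k=\gamma\nu_k$ with $\gamma>1$, that $0<\nu^-\le\nu_k\le\nu^+$, and that $0<d^-<d_k<d^+$. If $(x^{[k]})$ is bounded, then it has finite length and converges to a critical point of $\Psi$.*

### 3.2 SL-PAM with unbalanced stepsizes

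From now on, "well-conditioned" refers to the set of points $x^{[j]}$ with $j\in\frac12\mathbb N$ large enough.

**Assumption 1.**

*i) $\Psi$ is a KL function. Either $F$ is continuous on its domain or $(c_k)$ is bounded. Either $\mathcal R$ is continuous on its domain or $(d_k)$ is bounded.*

*ii) $\nabla_uH(\cdot,e^{[k]})$ is $\nu_k$-Lipschitz on the convex hull of $\operatorname{dom}F$, and $c_k\ge\gamma\nu_k$ for a fixed $\gamma>1$. If $F$ is convex, $\gamma>1/2$ suffices.*

*iii) Either the $u$-block is well-conditioned, or $c_k\ge\kappa(1+d_k)$ for some $\kappa>0$ and all $k$.*

*iv) Either the $e$-block is well-conditioned, or $d_k\ge\kappa(1+c_k)$ for some $\kappa>0$ and all $k$.*

**Proposition 2 (main result).** *Under Assumption 1, let the sequence $(x^{[k]})$ generated by Algorithm 1 be bounded. Then*

*i) $\sum_k\|x^{[k+1]}-x^{[k]}\|<\infty$, so that $(x^{[k]})$ converges to a point $x^*$;*

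*ii) $0\in\partial_u\Psi(x^*)$ if $\sum_k\frac1{1+c_k}=\infty$, and $0\in\partial_e\Psi(x^*)$ if $\sum_k\frac1{1+d_k}=\infty$. If both series diverge, $x^*$ is a critical point of $\Psi$.*

The hypotheses of Proposition 1 imply Assumption 1, through the second alternatives of iii) and iv), and they make both series diverge. Proposition 2 therefore contains Proposition 1. When $F$ and $\mathcal R$ are continuous on their domains and both blocks are well-conditioned, only ii) restricts the stepsizes. They may then be chosen adaptively, or by an adversary.

The proof is given in Appendix 6.4. It adapts the three steps of [4], which we state below under the hypotheses of Proposition 2. We write

$$p_k=\|u^{[k+1]}-u^{[k]}\|,\qquad q_k=\|e^{[k+1]}-e^{[k]}\|,$$

$$\delta^u_k=\Psi(x^{[k]})-\Psi(x^{[k+1/2]}),\qquad \delta^e_k=\Psi(x^{[k+1/2]})-\Psi(x^{[k+1]}).$$

Constants denoted by $C$ do not depend on $k$ and may change from line to line.

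#### 3.2.1 Sufficient decrease property

The first lemma is standard [4], including the range $\gamma>1/2$. We need constants that do not depend on the stepsizes.

**Lemma 1.** *There exists $\rho>0$ such that, whenever $c_k<\infty$:*

*i) $\delta_k^u\ge\rho\,c_kp_k^2$;*

*ii) some $g\in\partial_u\Psi(x^{[k+1/2]})$ satisfies $\|g\|\le3c_kp_k$;*

*iii) $\rho\,p_k\le\|u^{[k]}-\hat u\|$ for every minimizer $\hat u$ of $\Psi(\cdot,e^{[k]})$.*

*The same holds for the $e$-step, with $\delta_k^e$, $d_k$, $q_k$, the set $\partial_e\Psi(x^{[k+1]})$ and the minimizers of $\Psi(u^{[k+1]},\cdot)$.*

The proof is given in Appendix 6.1. In particular, $\Psi(x^{[j]})$ decreases to a limit $\Psi_\infty$. We set $E(x)=\Psi(x)-\Psi_\infty$.

#### 3.2.2 Variations of the gaps

The step of a well-conditioned block is paid for by the decrease of its gap, and the other block can change this gap only in proportion to its own step.

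**Lemma 2.** *If the $u$-block is well-conditioned, then for all large $k$:*

*i) $p_k\le C\big(\alpha(x^{[k]})-\alpha(x^{[k+1/2]})\big)$;*

*ii) $\alpha(x^{[k]})^2\le C(1+c_k)\,\delta_k^u$, provided $c_k<\infty$;*

*iii) $|\alpha(x^{[k+1]})-\alpha(x^{[k+1/2]})|\le Cq_k$.*

*If the $e$-block is well-conditioned, the same holds for $\omega$, with the two half-steps exchanged.*

The proof is given in Appendix 6.2.

#### 3.2.3 Kurdyka–Łojasiewicz property

A block that has not been updated recently may have large subgradients and a small gap. We therefore need a KL inequality in terms of gaps.

A *residual* at $x$ is a sum $\operatorname{res}=r_u+r_e$. Here $r_u=\alpha(x)$ if the $u$-block is well-conditioned, and otherwise $r_u$ is the norm of any element of $\partial_u\Psi(x)$. The term $r_e$ is defined likewise.

**Lemma 3.** *There is a function $\psi$, with the same properties as $\varphi$ in (3), such that*

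$$\psi'\big(E(x)\big)\operatorname{res}\ge1\tag{5}$$

*for every residual at $x=x^{[j]}$, whenever $j$ is large and $E(x)>0$. If $\Psi$ has exponent $\theta\in[1/2,1)$ at the cluster points, one can take $\psi(s)=Cs^{1-\theta}$.*

The proof is given in Appendix 6.3. When both blocks are well-conditioned, our Lyapunov function is

$$\Phi=\min\{\alpha,\omega\}+K\,\psi(E),\tag{6}$$

with $K$ large. A step on the block with the larger gap lowers the second term, and a step on the other block lowers the first.

### 3.3 Additional comments on the stepsizes

The divergence conditions of Proposition 2-ii) are necessary in general. For $F=\frac12\|\cdot\|^2$ and $H=0$, one has $u^{[k+1]}=(1-\frac1{1+c_k})u^{[k]}$. This tends to $0$ from $u^{[0]}\ne0$ only if the first series diverges. The $e$-block is similar when $d_k>0$.

The classical KL rates [3] remain valid if time is counted in rounds. Suppose that both series diverge. Set $k_0=0$, and let $k_{n+1}$ be the smallest integer such that

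$$\sum_{k_n\le k<k_{n+1}}\frac1{1+c_k}\ge1\qquad\text{and}\qquad\sum_{k_n\le k<k_{n+1}}\frac1{1+d_k}\ge1.$$

**Proposition 3.** *Under the hypotheses of Proposition 2, suppose that both blocks are well-conditioned, that both series diverge, and that $\Psi$ has exponent $\theta\in[1/2,1)$ at $x^*$. Then $\sup_{k\ge k_n}\|x^{[k]}-x^*\|$ decays geometrically in $n$ if $\theta=1/2$, and is $O\big(n^{-(1-\theta)/(2\theta-1)}\big)$ otherwise.*

The proof is given in Appendix 6.5.

## 4 Examples

### 4.1 Specific choice of D-MS

Consider (1) with $\beta>0$ and arbitrary linear operators $A$ and $D$. The data term $F$ is one of the following, possibly plus the indicator function of a polyhedron:

- $\frac12\|Au-z\|^2$, for Gaussian noise;
- $\|Au-z\|_1$, for impulse noise;
- $\sum_j\big((Au)_j-z_j\log(Au)_j\big)$ on $\{Au\ge0\}$, with $z\ge0$ and $0\log0=0$, for Poisson noise.

The penalization $\mathcal R$ is one of the following:

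- $\sum_i\max\{|e_i|,e_i^2/(4\epsilon)\}$ with $\epsilon\in(0,+\infty]$, which is the quadratic-$\ell_1$ penalization of [1], or the $\ell_1$ norm if $\epsilon=+\infty$;
- the AT penalization $\epsilon\sum_{i\sim j}(e_i-e_j)^2+\|e\|^2/(4\epsilon)$, with $\epsilon\in(0,+\infty)$ and any adjacency relation on $\mathbb E$.

**Proposition 4.** *For these models, let $e^{[0]}\in[0,1]^{|\mathbb E|}$, $d_0<\infty$ and $\inf_kc_k>\beta\|D\|^2$, the stepsizes being otherwise arbitrary. If $(u^{[k]})$ is bounded, then Assumption 1 holds and both blocks are well-conditioned. Hence $(x^{[k]})$ has finite length, and its limit is critical if both series of Proposition 2 diverge.*

The proof is given in Appendix 6.6. Boundedness is automatic when $F$ has bounded sublevel sets, for instance when $A$ is injective. The $\ell_0$ penalization is not well-conditioned in general. For it, Proposition 2 still requires $(d_k)$ to be bounded and $d_k\ge\kappa(1+c_k)$.

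### 4.2 Neither block condition can be dropped

For $y\in\mathbb R^2$ and $(t,s)\in[-1,1]\times\mathbb R$, let

$$J(y,t,s)=(3+t)y_1^2+(3-t)y_2^2+\big(s-(2+t)y_1-(2-t)y_2\big)^2.\tag{7}$$

This polynomial is uniformly strongly convex in $y$ and convex in $(t,s)$. We take $H=J$, and impose $t\in[-1,1]$ by an indicator function.

**Proposition 5.** *With $c_k\equiv30$, Algorithm 1 generates a bounded sequence that does not converge in each of the following cases, for a suitable initial point:*

*i) $u=y$, $e=(t,s)$, and a suitable sequence with $0<d_k<d^+$;*

*ii) $u=(t,s)$, $e=y$, and a suitable sequence with $0<d^-<d_k<\infty$.*

The proof is given in Appendix 6.7. In case i), all of Assumption 1 holds except iv). In case ii), all of it holds except iii). In particular, neither $d^-$ nor $d^+$ can simply be deleted from Proposition 1.

### 4.3 Quadratic growth cannot be weakened

**Proposition 6.** *For every $r>2$, there is a semi-algebraic instance of Problem 1, with compact domain and convex in each block, such that*

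$$\Psi(u,e)-\min\Psi(\cdot,e)\ge\mu\|u-\hat u\|^r,\qquad\Psi(u,e)-\min\Psi(u,\cdot)\ge\mu\|e-\hat e\|^r$$

*on $\operatorname{dom}\Psi$, where $\mu>0$ and the block minimizers $\hat u,\hat e$ are unique. Yet Algorithm 1 fails to converge for some initial point, a constant $c_k$ and some $d_k\in(0,\infty)$, although Assumption 1-i) and ii) hold.*

The proof is given in Appendix 6.8.

## 5 Conclusion

Under Assumption 1, bounded SL-PAM sequences have finite length, and the stepsizes need no mutual balance when both blocks are well-conditioned. This covers the D-MS models of Section 4.1. The counterexamples show that blockwise convexity, even with growth of order arbitrarily close to two, is not enough. We have not removed the boundedness assumption, and we do not treat unrestricted stepsizes for the $\ell_0$ penalization.

## 6 Appendix

### 6.1 Proof of Lemma 1

Drop the index $k$, and write $u^+=u^{[k+1]}$ and $v=\nabla_uH(u,e)$. For every $y\in\operatorname{dom}F$,

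$$F(u^+)+\langle v,u^+-u\rangle+\tfrac c2p^2\le F(y)+\langle v,y-u\rangle+\tfrac c2\|y-u\|^2.\tag{8}$$

Since $|H(y,e)-H(u,e)-\langle v,y-u\rangle|\le\frac\nu2\|y-u\|^2$, we obtain

$$\Psi(u^+,e)+\tfrac{c-\nu}2p^2\le\Psi(y,e)+\tfrac{c+\nu}2\|y-u\|^2.\tag{9}$$

If $\gamma>1$, the choice $y=u$ gives i). The choice $y=\hat u$ gives $p^2\le\frac{\gamma+1}{\gamma-1}\|\hat u-u\|^2$, which is iii).

If $F$ is convex, one may add $\frac c2\|u^+-y\|^2$ to the left of (9). Then $y=u$ gives $\delta^u\ge(1-\frac1{2\gamma})cp^2$. Moreover, $\hat u$ is a fixed point of the step map, whose Lipschitz constant is at most $1+\nu/c\le3$. Thus $p\le4\|u-\hat u\|$.

In both cases, $g=c(u-u^+)+\nabla_uH(u^+,e)-v$ belongs to $\partial_u\Psi(u^+,e)$, and $\|g\|\le(c+\nu)p\le3cp$.

For the $e$-step, we have for every $y$

$$\Psi(u^+,e^+)+\tfrac d2q^2\le\Psi(u^+,y)+\tfrac d2\|y-e\|^2.\tag{10}$$

The choice $y=e$ gives i), and $g=d(e-e^+)$ gives ii). The choice $y=\hat e$ gives $q\le\|e-\hat e\|$ if $d>0$. For $d=0$, this holds by convention. ∎

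### 6.2 Proof of Lemma 2

Write $\alpha=\alpha(x^{[k]})$ and $\alpha_+=\alpha(x^{[k+1/2]})$, so that $\delta^u=\alpha^2-\alpha_+^2$. If $c=\infty$, i) is trivial. Otherwise, (4) and Lemma 1-ii) give $\mu\alpha_+\le3cp$.

i) If $\alpha_+\le\alpha/2$, then Lemma 1-iii) and (4) give $\rho\mu p\le\alpha\le2(\alpha-\alpha_+)$. Otherwise $\alpha+\alpha_+\le3\alpha_+$ and $\alpha_+>0$, so that

$$\alpha-\alpha_+\ge\frac{\rho cp^2}{3\alpha_+}\ge\frac{\rho\mu}9\,p.$$

ii) We have $\alpha^2=\delta^u+\alpha_+^2\le\delta^u+9c\,\delta^u/(\rho\mu^2)$.

iii) The gaps are at most $(\Psi(x^{[0]})-\inf\Psi)^{1/2}$, so the minimizers in (4) are bounded. Let $L$ be a Lipschitz constant of $\nabla H$ on a product of balls containing these minimizers and the iterates. On this set,

$$|H(u,e)-H(u',e)-H(u,e')+H(u',e')|\le L\|u-u'\|\,\|e-e'\|.\tag{11}$$

The same bound holds for $\Psi$ on its domain, since $F$ and $\mathcal R$ cancel.

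Let $u=u^{[k+1]}$, and let $e,e'$ be $e^{[k]},e^{[k+1]}$ in either order. Let $\hat u$ be given by (4) at $(u,e')$. Then

$$\alpha(u,e')^2\le\Psi(u,e)-\Psi(\hat u,e)+Lq\|u-\hat u\|\le\alpha(u,e)^2+\tfrac L\mu\,q\,\alpha(u,e').$$

Hence $\alpha(u,e')\le\alpha(u,e)+Lq/\mu$.

The argument uses only Lemma 1, (4) and (11), so it also applies to the $e$-block. ∎

### 6.3 Proof of Lemma 3

Suppose that $u^{[k+1]}\to\bar u$ along a subsequence. The values $F(u^{[k]})$ are bounded above, so $\bar u\in\operatorname{dom}F$. We claim that

$$F(u^{[k+1]})\to F(\bar u)\quad\text{along this subsequence.}\tag{12}$$

This is clear if $F$ is continuous on its domain. If $(c_k)$ is bounded, take $y=\bar u$ in (8). Since $\|\bar u-u^{[k]}\|^2-p_k^2\to0$, we get $\limsup F(u^{[k+1]})\le F(\bar u)$, and lower semicontinuity gives (12). The same holds for $\mathcal R$, by (10).

Thus $\Psi=\Psi_\infty$ on the compact set $\Omega$ of cluster points of $(x^{[j]})_{j\in\frac12\mathbb N}$. At a noncritical point of $\operatorname{dom}\Psi$, (3) holds with a linear $\varphi$, by closedness of the limiting subdifferential. Covering $\Omega$ by finitely many neighborhoods and adding the corresponding functions, as in [4], we obtain $\varphi$, $\eta$ and $\varepsilon>0$ such that

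$$\varphi'(E(x))\operatorname{dist}(0,\partial\Psi(x))\ge1\quad\text{if }\operatorname{dist}(x,\Omega)<\varepsilon\text{ and }0<E(x)<\eta.$$

Let $x=x^{[j]}$ and $E=E(x)>0$. Define $\hat x$ by replacing each well-conditioned block of $x$ with its minimizer from (4), both minimizers being computed at $x$. We claim that, for a constant $C_1$,

$$\|\hat x-x\|\le C_1\operatorname{res},\qquad\operatorname{dist}(0,\partial\Psi(\hat x))\le C_1\operatorname{res},\qquad|\Psi(\hat x)-\Psi(x)|\le C_1\operatorname{res}^2.$$

The first bound follows from (4). For the second, note that $0\in\partial_u\Psi(\hat u,e)$, and that changing $e$ translates $\partial_u\Psi$ by a vector of norm at most $L$ times that change. The same holds for $\partial_e\Psi$. For the third, replacing one block lowers $\Psi$ by $\alpha^2$ or $\omega^2$. By (11), replacing both lowers it by $\alpha^2+\omega^2+O(\alpha\omega)$.

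If $C_1\operatorname{res}^2\ge E/2$, then $\sqrt{2C_1/E}\,\operatorname{res}\ge1$. Otherwise, $E/2<E(\hat x)<2E$ and $\|\hat x-x\|\le C\sqrt E$. For large $j$, the KL inequality then applies at $\hat x$ and gives $C_1\varphi'(E/2)\operatorname{res}\ge1$. Therefore (5) holds with

$$\psi(s)=2C_1\varphi(s/2)+2\sqrt{2C_1s}.$$

If $\varphi(s)=Cs^{1-\theta}$ with $\theta\ge1/2$, then $\psi'(s)\le Cs^{-\theta}$ for small $s$. This proves the last assertion. ∎

### 6.4 Proof of Proposition 2

All indices below are large enough for Lemmas 2 and 3 to apply.

**Case 1: both blocks are well-conditioned.** Let $C$ be a constant valid in Lemma 2 for both blocks, and take $K=2(C^2+1)$ in (6). Consider a half-step from $x$ to $x^+$, of length $\ell$. By symmetry, suppose that it updates $u$. We show that

$$\Phi(x)-\Phi(x^+)\ge\ell/C.\tag{13}$$

If $E(x)=0$, then $\alpha(x^+)=\alpha(x)$, so $\ell=0$ by Lemma 2-i). Assume now that $E(x)>0$.

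- If $\alpha(x)<\omega(x)$, Lemma 2-i) gives
  $$\min\{\alpha,\omega\}(x^+)\le\alpha(x^+)\le\min\{\alpha,\omega\}(x)-\ell/C.$$
  Since $\psi(E)$ does not increase, (13) follows.

- If $\alpha(x)\ge\omega(x)$, then (5) gives $\psi'(E(x))\,\alpha(x)\ge1/2$. Also,
  $$E(x)-E(x^+)=\alpha(x)^2-\alpha(x^+)^2\ge\alpha(x)\,\ell/C.$$
  By concavity, $\psi(E)$ decreases by at least $\ell/(2C)$. By Lemma 2-iii) applied to $\omega$, the term $\min\{\alpha,\omega\}$ increases by at most $C\ell$. Thus $\Phi$ decreases by at least $K\ell/(2C)-C\ell=\ell/C$.

Summing (13) and using $\Phi\ge0$, we obtain

$$\sum_{i\ge k}(p_i+q_i)\le C\,\Phi(x^{[k]}).\tag{14}$$

**Case 2: some block is not well-conditioned.** Call such a block *slow*. Fix a slow block and let $b_k$ be its parameter, $c_k$ or $d_k$. By Assumption 1-iii) and iv), we have $1+c_k\le Cb_k$ and $1+d_k\le Cb_k$. Moreover, the parameter of every slow block is at least $b_k/C$.

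Let $\ell_k$ be the sum of the step lengths of the slow blocks. Set $E_k=E(x^{[k]})$ and $\delta_k=E_k-E_{k+1}$. If $b_k=\infty$, then $\ell_k=0$. Otherwise, Lemma 1-i) gives

$$\ell_k\le C\sqrt{\delta_k/b_k}\le C\sqrt{\delta_k}.\tag{15}$$

The following quantities are then all at most $C\sqrt{b_k\delta_k}$:

- for a slow block, its step length and the product of this length with its parameter, by Lemma 1-i);
- for a well-conditioned block, its step length and its gap just before its update, by Lemma 2-i) and ii).

At $x^{[k+1]}$, we can take $r_u\le3c_kp_k+Lq_k$ if $u$ is slow, and we have $r_u\le\alpha(x^{[k]})+Cq_k$ otherwise. Similarly, we can take $r_e\le3d_kq_k$, or we have $r_e\le\omega(x^{[k+1/2]})$. Hence some residual at $x^{[k+1]}$ satisfies $\operatorname{res}\le C\sqrt{b_k\delta_k}$, and (15) gives $\ell_k\operatorname{res}\le C\delta_k$.

If $E_{k+1}>E_k/2$, then (5) and concavity give

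$$\ell_k\le C\delta_k\,\psi'(E_{k+1})\le C\delta_k\,\psi'(E_k/2)\le2C\big(\psi(E_k/2)-\psi(E_{k+1}/2)\big).$$

If $E_{k+1}\le E_k/2$, then (15) gives $\ell_k\le C(\sqrt{E_k}-\sqrt{E_{k+1}})$. Both bounds are nonnegative and telescope, so $\sum_k\ell_k<\infty$.

It remains to treat the well-conditioned block, if there is one. If it is $u$, Lemma 2-i) and iii) give

$$p_k\le C\big(\alpha(x^{[k]})-\alpha(x^{[k+1]})\big)+C^2q_k,$$

where $q_k=\ell_k$. Hence $\sum_kp_k<\infty$. The other case is symmetric. This proves i).

**Criticality.** Suppose that $\sum_k\frac1{1+c_k}=\infty$. Since $\sum_kp_k<\infty$, there is a subsequence along which $c_k<\infty$ and $(1+c_k)p_k\to0$. By Lemma 1-ii), some elements of $\partial_u\Psi(x^{[k+1/2]})$ tend to $0$ along it. By (12) and the closedness of $\partial F$, we get $0\in\partial_u\Psi(x^*)$. The argument for $e$ is the same. ∎

### 6.5 Proof of Proposition 3

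Fix a large $n$, and set $\mathcal E_n=E(x^{[k_n]})$ and $\delta=\mathcal E_n-\mathcal E_{n+1}$. All sums run over $k_n\le k<k_{n+1}$. By minimality of $k_{n+1}$, one of the two sums defining it is less than $2$. By symmetry, suppose that $\sum\frac1{1+d_k}<2$.

We have $q_k^2\le C\delta_k^e/(1+d_k)$. This follows from Lemma 1-i) if $d_k\ge1$, and from Lemma 2-i) and ii) if $d_k<1$. The Cauchy–Schwarz inequality gives $\sum q_k\le C\sqrt\delta$.

By Lemma 2-ii), $\sum\alpha(x^{[k]})^2/(1+c_k)\le C\delta$. Hence $\alpha\le C\sqrt\delta$ at some point of the round. Going backward from this point, a $u$-step adds $\delta_k^u$ to $\alpha^2$, and an $e$-step adds at most $Cq_k$ to $\alpha$. By induction and the triangle inequality,

$$\alpha(x^{[k_n]})\le(C\delta+\delta)^{1/2}+C\sum q_k\le C\sqrt\delta.$$

Lemma 2-i) and iii) now give $\sum p_k\le C\sqrt\delta$. The same backward argument, applied to $\omega$, then gives $\omega(x^{[k_n]})\le C\sqrt\delta$.

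By Lemma 3, $\mathcal E_n^{2\theta}\le C(\mathcal E_n-\mathcal E_{n+1})$. If $\theta=1/2$, then $\mathcal E_n$ decays geometrically. If $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ shows that $\mathcal E_n^{1-2\theta}$ increases by at least a fixed amount per round, as long as $\mathcal E_n>0$. Thus $\mathcal E_n=O(n^{-1/(2\theta-1)})$.

Finally, $\Phi(x^{[k_n]})\le C\sqrt\delta+C\mathcal E_n^{1-\theta}\le C\mathcal E_n^{1-\theta}$, and (14) concludes. ∎

### 6.6 Proof of Proposition 4

The function $\Psi$ is definable in the o-minimal structure $\mathbb R_{\exp}$, and $F$ and $\mathcal R$ are convex and continuous on their domains. Thus Assumption 1-i) holds. Write $a_i=\beta\|(Du)_i\|^2$, and let $\sigma(e_i)$ be the separable part of $\mathcal R$.

**The $e$-block.** The AT penalization is strongly convex. For the other penalizations, consider $f(s)=a(1-s)^2+\lambda\sigma(s)$. If $a\ge\lambda/4$, then $f$ is $\frac\lambda2$-strongly convex. If $a<\lambda/4$, its unique minimizer is $0$, and $f(s)-f(0)\ge\lambda s/2\ge\lambda s^2/2$ on $[0,1]$.

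The $e$-step therefore has a unique solution. Clipping its entries to $[0,1]$ does not increase any term of the objective of this step. By induction, $e^{[k]}\in[0,1]^{|\mathbb E|}$. It follows that the $e$-block is well-conditioned. It also follows that we can take $\nu_k=2\beta\|D\|^2$, which gives Assumption 1-ii).

**The weights $1-e_i$ stay away from zero.** Let $T$ bound the $a_i$ along the sequence. Let $\sigma_0>0$ be a lower bound for the subgradients of $\sigma$ on $[1/2,1]$. Choose $\tau\in(0,1/2)$ with $2T\tau<\lambda\sigma_0$.

Suppose that $d_k<\infty$, and that a largest entry $e_i^{[k+1]}$ is at least $1-\tau$. The derivative of the AT difference term is nonnegative at a largest entry. Hence optimality in $e_i$ gives

$$d_k\big(e_i^{[k]}-e_i^{[k+1]}\big)\ge\lambda\sigma_0-2T\tau>0.$$

The largest entry thus decreases strictly in this case. Since $d_0<\infty$, we get $\sup_{k\ge1}\max_ie_i^{[k]}<1$.

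**The $u$-block.** We follow the error bound argument of Luo and Tseng [17]. Each data term has the form $F(u)=h(Bu)+P(u)$. Here $B$ is a matrix, and $P$ is polyhedral convex and bounded below. The function $h$, which may be absent, has compact sublevel sets and is $C^2$ with positive definite Hessian on its open convex domain. In the Poisson case, the rows with $z_j=0$ are placed in $P$.

Fix $(u,e)=x^{[j]}$ with $j\ge1$. The function $y\mapsto\inf\{P(v):(Bv,Dv)=y\}$ is polyhedral, and the infimum is attained when finite. The remaining terms of $\Psi(\cdot,e)$ are coercive in $y$. Hence $\Psi(\cdot,e)$ has a minimizer $\bar u$.

The energies of $u$ and $\bar u$ are at most $\Psi(x^{[0]})$. Thus $Du$ and $D\bar u$ are uniformly bounded, and $Bu$ and $B\bar u$ lie in a fixed compact sublevel set of $h$. On this set, $h$ is Lipschitz and strongly convex. Comparing $\bar u$ with $(u+\bar u)/2$ gives

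$$\|B(u-\bar u)\|+\|D(u-\bar u)\|\le C\alpha(u,e).$$

Consequently $P(u)-P(\bar u)\le\alpha^2+C\alpha\le C\alpha$.

The polyhedron $\{v:Bv=B\bar u,\ Dv=D\bar u,\ P(v)\le P(\bar u)\}$ consists of minimizers, and it is defined by a linear system whose matrix does not depend on $j$. By Hoffman's theorem [18], the distance to a nonempty polyhedron is at most the violation of its constraints times a constant that depends only on the matrix. The distance from $u$ to this polyhedron is therefore at most $C\alpha$. By convexity, (4) holds. ∎

### 6.7 Proof of Proposition 5

The sublevel sets of $J$ are bounded. For fixed $(t,s)$, the minimizer in $y$ is $s\,v(t)$, where $v$ is continuous and

$$v(1)=(3,2)/15,\qquad v(-1)=(2,3)/15.$$

If $y_1>y_2>0$, the unique minimizer in $(t,s)$ is $(-1,y_1+3y_2)$. If $y_2>y_1>0$, it is $(1,3y_1+y_2)$. Exact alternating minimization thus flips the sign of $t$ and multiplies $s$ by $3/5$. We show that Algorithm 1 can imitate it.

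Choose $\eta\in(0,1/2)$ so that $\|v(t)-v(\operatorname{sign}t)\|<1/300$ when $1-|t|<\eta$. Call a point *good* if $1-|t|<\eta$, $0<s<1$ and $\|y\|<2s$. Suppose that $(t,s)$ comes from a good point, and that

$$\|y-s\,v(\operatorname{sign}t)\|<s/100.\tag{16}$$

Then minimizing $J(y,\cdot)$ gives a good point with the opposite sign of $t$, and so does any sufficiently accurate minimization. We start from $(t,s)=(1,1/2)$ and $y=s\,v(1)$.

i) The Hessian of $J$ in $y$ lies between $4I$ and $28I$. With $(t,s)$ frozen, a fixed number $n$ of $u$-steps from any good point gives $\|y-s\,v(t)\|<s/300$.

An $e$-step with parameter $d$ moves $(t,s)$ by at most $\|\nabla_{(t,s)}J\|/d$, which is $O(s/d)$ during these iterations. Using $d$ in the first $n-1$ iterations therefore perturbs the final $y$ by $O(s/d)$, uniformly over good points. For a fixed large $d$, (16) holds after the $n$-th $u$-step, with the initial values of $t$ and $s$.

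As its parameter tends to $0$, the following $e$-step tends to the minimizer of $J(y,\cdot)$. A small positive parameter thus produces a good point with the opposite sign of $t$. Repeating this gives a bounded sequence $(d_k)$ along which $t$ does not converge.

ii) On the initial sublevel set, $\|y\|^2\le1/8$. The Hessian in $(t,s)$ has norm $2(1+(y_1-y_2)^2)\le5/2$, so $c_k=30$ is admissible.

Suppose that (16) holds. With $y$ frozen, the $u$-steps are projected gradient steps on a convex function, and they converge to its unique minimizer. They reach a good point with the opposite sign of $t$ in finitely many steps. By continuity, the same is true with large finite values of $d_k$.

From this good point, an $e$-step with parameter $d$ multiplies $\|y-s\,v(t)\|$ by at most $d/(d+4)$. A fixed small $d$ therefore restores (16). Repeating this gives a sequence $(d_k)$, bounded away from $0$, along which $t$ does not converge. ∎

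### 6.8 Proof of Proposition 6

On a bounded domain, growth of order $r$ implies growth of any larger order. We may thus assume that $r\in(2,3]$ is rational. Fix an integer $m\ge2r/(r-2)$. Let $F$ and $\mathcal R$ be the indicator function of the closed disc $\mathbb B\subset\mathbb R^2$ of center $0$ and radius $2$. Set

$$\varrho(u)=\|u\|^2-1,\qquad\zeta(u,e)=\varrho(u)-\varrho(e)+\varrho(e)\det(e,u),$$

$$H(u,e)=\max\{\varrho(u),0\}^m+\zeta(u,e)^2+K\|u-e\|^r.$$

The function $H$ is $C^2$ and semi-algebraic.

**Growth.** Since $\zeta(u,u)=0$, the Hessian of $\zeta^2$ in either block is at least $-C\|u-e\|I$ on $\mathbb B^2$. The Hessian of $\|u-e\|^r$ in either block is at least $r\|u-e\|^{r-2}I$. As $r\le3$, we can fix $K\ge1$ so that $H-\|u-e\|^r$ is convex in each block on $\mathbb B^2$. The function $\|\cdot\|^r$ is uniformly convex of order $r$, which gives the two growth inequalities.

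**Exact alternating minimization spirals.** Minimization in $e$ gives $e=u$. Let now $\tau=\varrho(e)>0$ be small, let $u=T(e)$ minimize $\Psi(\cdot,e)$, and set $w=u-e$.

Since $\nabla_uH(e,e)\ne0$, we have $w\ne0$ and $\Psi(u,e)<\tau^m$. Hence $\varrho(u)<\tau$ and $\|w\|^r\le\tau^m$. By the choice of $m$, this gives $\|w\|^{r-2}\le\tau^2$, and so $\|w\|\le\tau^2$. Therefore $u$ is interior to $\mathbb B$, $\langle e,u\rangle\ge1/2$ and $\varrho(u)\ge\tau/2$.

Put $a=\det(e,u)$ and $\Delta=\tau-\varrho(u)>0$, so that $\zeta=\tau a-\Delta$. Stationarity of $H(\cdot,e)$ at $u$ in the direction $(-u_2,u_1)$ reads

$$2\zeta\,\tau\langle e,u\rangle+Kr\|w\|^{r-2}a=0.$$

Thus $\zeta=-\chi a$ with $0<\chi\le Kr\tau$, and $\Delta=(\tau+\chi)a$. It follows that $a\ge\Delta/((1+Kr)\tau)$. The polar angle therefore increases from $e$ to $T(e)$ by at least $\Delta/(C\tau)$, and by at most $C\tau^2$.

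Along an orbit of $T$, the values $\tau_n$ decrease, and the steps tend to $0$ because the energy converges. The map $T$ is continuous, by uniqueness of minimizers, so cluster points are fixed points. This forces $\tau_n\to0$. Since $\tau_{n+1}\ge\tau_n/2$, we get $\sum_n(\tau_n-\tau_{n+1})/\tau_n=\infty$. The polar angle tends to infinity.

**Imitation by Algorithm 1.** Take a constant $c_k$ larger than a Lipschitz constant of $\nabla H$ on $\mathbb B^2$. With $e$ frozen, the $u$-steps converge to $T(e)$. The $e$-step tends to the identity as $d\to\infty$, and to exact minimization as $d\to0$. By continuity, any finite part of an orbit of $T$ can be approximated arbitrarily well with finitely many parameters $d_k\in(0,\infty)$.

Hence, from any point where $\varrho(e)$ is positive and small, finitely many iterations lead to a point with a smaller positive $\varrho(e)$, whose polar angle has advanced by an amount in $(\pi/2,\pi)$. The two values of $e$ are at distance at least $1$. Repeating this gives a sequence that does not converge. ∎
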